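# Completeness of Compositional Abstractions for Arbitrarily Rewired Networks of Linear Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous abstractions of networks built from finitely many types of discrete-time linear switched subsystems with unconstrained inputs. The modes, and the wiring between compatible ports, may change arbitrarily at every step. We show that if the infinite network has any simulation function in $\ell^p$, then it has a compositional one with a decentralized interface, the same gain, and an arbitrarily close decay rate. We then assume only that each finite network has a simulation function with decay rate $\theta$, with no uniform bound on gain or overshoot. Under an irreducibility assumption, every rate above $\theta$ is then achieved compositionally on the infinite network for *some* exponent $p$. Without irreducibility, an exact characterization holds with a cascade of exponents. For rewired copies of a given network of single-mode subsystems, $p=2$ is optimal and the conditions reduce to linear matrix inequalities. Examples show that $p=8$ can work when $p=1,2,\infty$ all fail, and that $p=1$ and $p=\infty$ can both work when $p=2$ fails.

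## 1. Introduction

Power grids, vehicle fleets and robot teams consist of many units of a few kinds, whose links are rearranged during operation. A controller for such a network is often designed on a simpler model, called an abstraction, and transferred to the plant through an interface. A simulation function [2] bounds the resulting output error. Compositional methods [3,4] assemble it from one function per subsystem.

Sharifi, Swikir, Noroozi and Zamani [1] developed this approach for infinite networks of switched systems. They fix an exponent $p$ and assume local simulation functions that satisfy the small-gain condition of [5]. They obtain an $\ell^p$ error bound whose constants pass to all finite truncations. These conditions are sufficient, as are more recent ones for changing and infinite interconnections [6,7]. Two questions remain. Can a global simulation function with a centralized interface do better? And if every finite network admits the abstraction, must the infinite network admit it?

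We answer both questions for linear switched subsystems of finitely many types, with unconstrained inputs and arbitrary rewiring of compatible ports. For each $p\in[1,\infty]$, composition loses nothing in gain and arbitrarily little in rate (Theorem 12). Under an irreducibility assumption, we also prove (Theorem 14) that

$$\sup_{\text{finite networks}}\ (\text{best centralized rate})\;=\;\inf_{1\le p\le\infty}\ (\text{best compositional rate in }\ell^p).$$

On the left, each network may use its own nonlinear interface with full information and memory. On the right, one static rule per type serves all networks with the same error bound. This rule reads only the node's own state, mode, abstract input and incoming signals. The exponent, which is prescribed in [1], turns out to be dictated by the subsystems.

Earlier converse results have different hypotheses. Converse small-gain and passivity theorems [8,9,10] quantify over a class of uncertain operators, whereas our subsystems are known. Jokić and Nakić [11] derive neutral supply rates from an additive quadratic Lyapunov function on an acyclic network, so separability is assumed there. Shalit and Shamovich [12] characterize joint similarity to contractions by an operator-space spectral radius, which is related to the input-free case of our Section 5. For a single switched system, storage functions can be taken to be powers of norms [13], and stabilizing controllers need no memory [14]. For time-invariant networks of subexponential growth, distributed control approaches centralized performance as the communication radius grows [15].

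Our proofs borrow several classical ideas. The duality between self-reproducing processes and prices comes from von Neumann's growth model [16]. The matching step is a finite form of the comparison theorem for convex order [17]. Obtaining an exponent as an eigenvalue of a dilation is in the spirit of Krivine's theorem [18].

Section 2 describes the networks, and Section 3 introduces simulation functions. Section 4 contains the main results. Section 5 derives the matrix inequalities, and Section 6 gives examples.

## 2. Preliminaries and System Description

### 2.1 Notation

Finite-dimensional spaces are Euclidean, and $\top$ denotes the adjoint. For a list of numbers or vectors, $|\cdot|_p$ is the $\ell^p$ norm of the list of their lengths. Nested lists are flattened. Throughout, $1/p+1/q=1$, and $c$ is a positive constant that may change from line to line.

### 2.2 Finite and infinite networks

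A concrete subsystem and its candidate abstraction are linear switched systems with the same modes and ports. We stack their states as $z=(x,\hat x)$, stack their port signals likewise, and write $e=y-\hat y$ for the output error.

**Definition 1.** A *library* consists of finitely many *types*. Each type has finitely many modes $s$, input ports $j$ and output ports $l$, and obeys

$$z^+=A_sz+\sum_jD_{s,j}w_j+B_su+E_s\hat u,\qquad e=C_sz,\qquad o_l=H_{s,l}z.\tag{1}$$

Here $u$ and $\hat u$ are the unconstrained concrete and abstract inputs. Every port belongs to a *class*, and ports of one class carry signals in the same space.

The block structure produced by stacking is never used, so the matrices in (1) are arbitrary.

**Definition 2.** A *network* is a set of nodes, each with a type. It is either finite or *the infinite network*, which has countably infinitely many nodes of every type. A *configuration* consists of a mode for each node and a partial one-to-one matching of output ports to input ports of the same class. A matched input receives the corresponding output, and an unmatched input receives zero. The configuration may change arbitrarily at each step.

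### 2.3 Invariant families

A *sort* $\kappa$ is a type or a class. For a type, $Z_\kappa$ is its state space. For a class, $Z_\kappa$ is the span of the ranges of its matrices $H_{s,l}$, since no other signals occur.

A *family* $R$ consists of a subspace $R_\kappa\subset Z_\kappa$ for each sort. We omit the sort when the argument determines it, and do the same for families of functions. For a tuple $w$, we write $v(w)=(v(w_j))_j$ and $\varphi[w]=\sum_j\varphi(w_j)$.

Define a family $G(R)$ as follows.

- A state $z$ lies in $G(R)$ if $A_sz\in R+\operatorname{im}B_s$ and $H_{s,l}z\in R$ for all its modes and output ports.
- A signal $w$ lies in $G(R)$ if $D_{s,j}w\in R+\operatorname{im}B_s$ for all input ports $j$ of its class and all corresponding modes.

The map $G$ is monotone. We call $R$ *invariant* if $R\subset G(R)$, and *saturated* if $R=G(R)$. Sums of invariant families are invariant. Hence there is a largest invariant family $R^0$ on which all $C_s$ vanish. It plays the role of the relation $x=P\hat x$, $w=\hat w$ in [1].

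A family $R$ is invariant exactly when $K=R^\perp$ is *closed*, by which we mean

$$A_s^\top\lambda\in K,\quad D_{s,j}^\top\lambda\in K\quad(\lambda\in K\cap\ker B_s^\top),\qquad H_{s,l}^\top K\subset K.$$

Thus $\Lambda:=(R^0)^\perp$ is the smallest closed family containing the ranges of the $C_s^\top$.

## 3. Abstractions for Rewired Networks

**Definition 3.** Let $p\in[1,\infty]$ and $\theta,\gamma>0$. A function $V:\ell^p\to[0,\infty)$ of the network state is a *simulation function* with exponent $p$, rate $\theta$ and gain $\gamma$ if, for every configuration and all $z,\hat u\in\ell^p$, some $u\in\ell^p$ gives

$$|(e,V(z^+))|_p\le|(\theta V(z),\gamma\hat u)|_p.\tag{2}$$

If no gain is mentioned, (2) is required only for $\hat u=0$. Equivalently, the $E_s$ are set to zero.

No regularity is assumed, and $u$ may depend on the whole state and configuration. Taking $\hat u=0$ gives $|e|_p\le\theta V(z)$. For $\theta<1$, iteration yields

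$$|e(k)|_p\le\theta^{k+1}V(z(0))+\frac{\theta\gamma}{1-\theta}\sup_{k'}|\hat u(k')|_p.$$

For a finite network $I$, let $\rho(I)$ be the infimum of the rates of its simulation functions. Put $\rho_*=\sup_I\rho(I)$.

**Remark 4.** For $p<\infty$ and $\theta<1$, (2) makes $V^p$ a simulation function in the sense of [1]. Conversely, suppose that $|e|_p\le cU(z)$, and that for $\hat u=0$ some input always gives $U(z^+)\le\theta U(z)$. Then $MU$ has rate $\theta+c/M$. In particular, $\rho(I)$ does not depend on $p$.

This observation covers the mode-dependent functions $V_s$ of [1], with output power $b$, when the interface does not know the next mode and $U=\sup_sV_s^{1/b}$ is finite.

It also covers interfaces with memory on finite networks, as in [14]. Let $U(z)$ be the infimum, over causal strategies, of the worst-case value of $\sup_k\theta^{-k}|e(k)|_p$. If finite, $U$ is a seminorm, because strategies can be added and scaled. It satisfies $\inf_uU(z^+)\le\theta U(z)$, and a seminorm attains its infimum on an affine subspace.

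**Definition 5.** Seminorms $v$ on the spaces $Z_\kappa$ are *local simulation functions* with exponent $p$, rate $\theta$ and gain $\gamma$ if, for every mode and all $z,w,\hat u$, some $u$ gives

$$|(e,v(z^+),v(o))|_p\le|(\theta v(z),v(w),\gamma\hat u)|_p.\tag{3}$$

Let $\theta_p$ be the infimum of the rates for which they exist with some gain.

For invariant families $R\subset R'$, a *layer* from $R$ to $R'$ with exponent $p$ and rate $\theta$ consists of seminorms $v$ on $R'$ with kernel $R$ and the following property. For every mode, all $z,w\in R'$ and $\hat u=0$, some $u$ gives $z^+\in R'$ and

$$|(v(z^+),v(o))|_p\le|(\theta v(z),v(w))|_p.\tag{4}$$

For finite $p$, (3) is a dissipation inequality in which each link is charged the same amount at both ends.

In both definitions we may choose $|u|\le c(|z|+|w|+|\hat u|)$. Indeed, only $B_su$ modulo $\ker v$ matters, and the inequality bounds this quantity. It therefore suffices to take $u$ orthogonal to $B_s^{-1}(\ker v)$.

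**Proposition 6.** *Given local simulation functions, $V(z)=|(v(z_i))_i|_p$ is a simulation function of every network, with the same exponent, rate and gain. Each $u_i$ depends only on $(s_i,z_i,w_i,\hat u_i)$. Likewise, a layer from $R$ to $R'$ keeps all $z_i$ in $R'$ and gives $V(z^+)\le\theta V(z)$ there when $\hat u=0$.*

*Proof.* The bound on the inputs gives $u\in\ell^p$. For $p<\infty$, sum the $p$th powers of (3) over the nodes. The port terms drop out because $\sum v(w)^p\le\sum v(o)^p<\infty$.

For $p=\infty$, (3) with $w=0$ and $\hat u=0$ shows that $v(o_l)\le\theta v(z)$. Hence every received signal satisfies $v(w_j)\le\theta V(z)$, and we take the supremum of (3) over the nodes. The proof for layers is the same. ∎

In particular, $\rho_*\le\theta_p$ for every $p$.

**Lemma 7.** *Let $\theta'>\theta$.*

*(a) Layers from $R$ to $R'$ and from $R'$ to $R''$, both with exponent $p$ and rate $\theta$, yield a layer from $R$ to $R''$ with exponent $p$ and rate $\theta'$.*

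*(b) A layer from some $R\subset R^0$ to $Z$ with rate $\theta$ yields local simulation functions with the same exponent, rate $\theta'$ and a finite gain.*

*Proof.* We first show that a factor $\beta>1$ on the right of (3) can be absorbed. With this factor, taking $w=0$ and $\hat u=0$ gives $|v(o)|_p\le\beta\theta v(z)$. For $p<\infty$, add $\beta^p-1$ times the $p$th power of this bound to the $p$th power of the weakened inequality. For $p=\infty$, multiply the bound by $\beta$. In both cases (3) holds with port seminorms $\beta v$, rate $\beta^2\theta$ and gain $\beta\gamma$. The same applies to (4).

(a) Let $v_1,v_2$ be the two layers and $P$ the orthogonal projection onto $R'$. The seminorms $v=|(\varepsilon v_1\circ P,v_2)|_p$ on $R''$ have kernel $R$. For $z,w\in R''$, put

$$N_1=|(\theta v_1(Pz),v_1(Pw))|_p,\qquad N_2=|(\theta v_2(z),v_2(w))|_p.$$

Apply the first layer to $(Pz,Pw)$ and the second to the remainder, and add the two inputs. The remainder and its input have length at most $cN_2$. Therefore

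$$|(v_1(Pz^+),v_1(Po))|_p\le N_1+cN_2,\qquad |(v_2(z^+),v_2(o))|_p\le N_2.$$

So $v$ satisfies (4) up to a factor $1+c\varepsilon$, which we absorb.

(b) We have $|e|\le cv(z)$ and $v(E_s\hat u)\le c|\hat u|$. For the seminorms $Mv$, the left side of (3) is thus at most

$$(1+c/M)\,|(\theta Mv(z),Mv(w))|_p+cM|\hat u|.$$

Use $a+b\le\max\{a/(1-\delta),b/\delta\}$, with $M$ large and $\delta$ small, and absorb the resulting factor. ∎

## 4. Necessity of the Compositional Construction

### 4.1 Probes and cycles

We eliminate the interface by testing (1) against vectors that annihilate the input. A *probe* in a closed family $K\subset\Lambda$ is a tuple $\alpha=(s,\lambda,\mu,\eta)$. Here $s$ is a mode, $\lambda\in K\cap\ker B_s^\top$, $\mu=(\mu_l)\in K$, and $\eta$ is a vector in the space of $e$. Set

$$\zeta=A_s^\top\lambda+\sum_lH_{s,l}^\top\mu_l+C_s^\top\eta,\qquad\omega_j=D_{s,j}^\top\lambda,\qquad\xi=E_s^\top\lambda.$$

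Whatever input $u$ is applied,

$$\langle\lambda,z^+\rangle+\langle\mu,o\rangle+\langle\eta,e\rangle=\langle\zeta,z\rangle+\langle\omega,w\rangle+\langle\xi,\hat u\rangle.\tag{5}$$

Scalar multiples of a probe keep its mode. A probe is *silent* if $\eta=0$. We have $\zeta,\omega\in K$ whenever the probe is silent or $K=\Lambda$.

For seminorms $n$ on $K$, consider the inequality

$$|(n(\zeta)/\theta,\ n(\omega),\ \xi/\gamma)|_q\le|(n(\lambda),\ n(\mu),\ \eta)|_q.\tag{6}$$

**Lemma 8.** *(a) Suppose that $K=\Lambda$, that $n$ is a norm for each type, and that (6) holds for all probes. Then local simulation functions exist with exponent $p$, rate $\theta$ and gain $\gamma$.*

*(b) Suppose that (6), with $\xi$ omitted, holds for all silent probes in $K$. Then $K'=\ker n$ is closed, and there is a layer from $K^\perp$ to $K'^\perp$ with exponent $p$ and rate $\theta$.*

*Proof.* In both cases, (6) shows that $K'=\ker n$ is closed. In case (a), a port vector in $K'$ is therefore annihilated by all $H_{s,l}^\top$ of its class. Hence $K'=0$.

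Define $v(z)=\sup\{\langle\lambda,z\rangle:\lambda\in K,\ n(\lambda)\le1\}$ on each sort. It is finite exactly on $K'^\perp$ and zero exactly on $K^\perp$. Fix a mode, $z,w\in K'^\perp$ and $\hat u$. In case (b), omit $e,\eta,\hat u$ in what follows.

Let $N$ be the right side of (3). Let $F(\lambda,\mu,\eta)$ be the left side of (5) for $u=0$. By (5), (6) and Hölder's inequality,

$$F(\lambda,\mu,\eta)\le N\,|(n(\lambda),n(\mu),\eta)|_q\qquad\text{whenever }B_s^\top\lambda=0.$$

The Hahn–Banach theorem extends this restriction of $F$ to all $\lambda\in K$ with the same bound. The extension differs from $F$ by a functional that vanishes when $B_s^\top\lambda=0$. That functional is $\langle\lambda,B_su\rangle$ for some $u$. For this $u$, taking the supremum over $(\lambda,\mu,\eta)$ gives (3), respectively (4). In particular $v(z^+)$ is finite, so $z^+\in K'^\perp$. ∎

Let $\Phi(K)$ be the set of families of even convex functions $\varphi:K_\kappa\to[0,\infty]$ with $\varphi(0)=0$.

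**Definition 9.** For $t>0$, a *$t$-cycle* is a finite list $(\alpha_i)_{i\in J}$ of probes in $\Lambda$, equal to its negative up to order, such that

$$\sum_i\big(\varphi(\lambda_i)+\varphi[\mu_i]\big)\le\sum_i\big(\varphi(\zeta_i/t)+\varphi[\omega_i]\big)\tag{7}$$

for every finite-valued $\varphi\in\Phi(\Lambda)$.

Since $\varphi$ may vanish on all sorts but one, (7) holds for each sort separately. The next lemma turns a cycle into a switching strategy that limits every interface. For a cycle we write $\zeta=(\zeta_i)$, $\xi=(\xi_i)$ and $\eta=(\eta_i)$.

**Lemma 10.** *Let $(\alpha_i)_{i\in J}$ be a $t$-cycle. Consider a network with at least two nodes of each type that contains $J$, with node $i$ of the type of $\alpha_i$. Let $V$ be a simulation function with exponent $p$, rate $\theta$ and gain $\gamma$. Then there is $m\in[0,\infty)$ such that*

$$|\langle\zeta,z\rangle|\le mV(z)\ \text{ for all }z,\qquad |(m/\theta,\ \xi/\gamma)|_q\le|(m/t,\ \eta)|_q.\tag{8}$$

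*Proof.* **Step 1: $V$ dominates the vectors of $\Lambda$.** For each type, let $K$ consist of those $\lambda$ that admit a bound $|\langle\lambda,z_i\rangle|\le c_iV(z)$ at every node $i$ of that type. For each class, let $K$ consist of those $\mu$ whose images $H_{s,l}^\top\mu$ all lie in $K$. Since $|e|_p\le\theta V(z)$, this family contains the ranges of the $C_s^\top$.

Let $\lambda\in K\cap\ker B_s^\top$. In any configuration where node $i$ has mode $s$, (2) with $\hat u=0$ gives

$$\Big|\langle A_s^\top\lambda,z_i\rangle+\sum_j\langle D_{s,j}^\top\lambda,w_{i,j}\rangle\Big|=|\langle\lambda,z_i^+\rangle|\le c_i\theta V(z).$$

The empty wiring shows that $A_s^\top\lambda\in K$. Next take any output port in the class of $j$, at any node and in any mode. Link it alone to port $j$ of a different node $i$. Subtracting the first term shows that $D_{s,j}^\top\lambda\in K$. Hence $K$ is closed and contains $\Lambda$.

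**Step 2: matching.** Let $(a_k)$ and $(b_k)$ be lists of equal length, each equal to its negative up to order. Suppose $\sum\varphi(a_k)\le\sum\varphi(b_k)$ for all finite even convex $\varphi$ with $\varphi(0)=0$. We claim that for any vectors $y_k$ some permutation $\pi$ satisfies

$$\sum\langle a_k,y_k\rangle\le\sum\langle b_{\pi(k)},y_k\rangle.$$

Taking even parts and subtracting constants extends the hypothesis to all finite convex functions. By linear programming duality for the assignment problem, the largest right side equals $\sum r_k+\sum r'_h$ for some numbers with $r_k+r'_h\ge\langle b_h,y_k\rangle$. Put $\varphi(x)=\max_k(\langle x,y_k\rangle-r_k)$. Then $\langle a_k,y_k\rangle\le r_k+\varphi(a_k)$ and $\varphi(b_h)\le r'_h$. Summing proves the claim.

**Step 3: the switching strategy.** Define

$$L(z)=\max_\pi\sum_{i\in J}\langle\zeta_{\pi(i)},z_i\rangle,$$

where $\pi$ ranges over type-preserving permutations of $J$. Symmetry gives $L(z)\ge|\langle\zeta,z\rangle|$. By Step 1 there is a least $m\ge0$ with $L\le mV$.

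Fix $z$ and relabel the probes so that the identity attains $L(z)$. Give node $i$ the mode of $\alpha_i$. This determines the outputs $o_i$.

For each class, pad the lists of vectors $\mu$ and $\omega$ with zeros to equal length. Added output ports carry the signal zero. By (7) and Step 2, there is a wiring within $J$ for which

$$\sum_i\langle\mu_i,o_i\rangle\le\sum_i\langle\omega_i,w_i\rangle.$$

Ports matched with added ports are left open, as are all ports outside $J$.

For any $\hat u$, take $u$ from (2). Step 2, applied to each type, gives $\sum\langle\lambda_i,z_i^+\rangle\le L(z^+)/t$. Summing (5) over $J$, we obtain

$$L(z)+\langle\xi,\hat u\rangle\le\frac mtV(z^+)+|\eta|_q|e|_p\le M\,|(\theta V(z),\gamma\hat u)|_p,$$

where $M=|(m/t,\eta)|_q$.

If $V\equiv0$, then $m=0$ and this proves (8). Otherwise take $z$ with $V(z)>0$ and $\tau\ge0$. Maximize over $\hat u$ with $\gamma|\hat u|_p\le\tau\theta V(z)$, divide by $\theta V(z)$, and take the supremum over $z$. This gives

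$$m/\theta+\tau|\xi|_q/\gamma\le M|(1,\tau)|_p\qquad(\tau\ge0),$$

which is the second inequality in (8). ∎

Cycles are the only obstruction to a convex, not necessarily homogeneous, version of (6).

**Lemma 11.** *Let $t>0$. Let $\mathcal S$ be the set of all probes in $K=\Lambda$, or the set of silent probes in a closed $K\subset\Lambda$.*

*(a) Let $f,h:\mathcal S\to[0,\infty]$ be even, with $\sum f(\alpha_i)\le\sum h(\alpha_i)$ for every $t$-cycle in $\mathcal S$. Then some $\varphi\in\Phi(K)$ satisfies*

$$\varphi(\zeta/t)+\varphi[\omega]+f(\alpha)\le\varphi(\lambda)+\varphi[\mu]+h(\alpha)\qquad(\alpha\in\mathcal S).\tag{9}$$

*(b) Suppose $K\ne0$ and every $t$-cycle in $\mathcal S$ has all $\zeta_i=0$ and $\omega_i=0$. Let $\mathcal B$ be a union of bases of the $K_\kappa$. Then some $\varphi\in\Phi(K)$ satisfies (9) with $f=h=0$ and $\sum_{b\in\mathcal B}\varphi(b)=1$.*

*Proof.* Regard the values $\varphi(x)\in[0,\infty]$ as unknowns. Membership in $\Phi(K)$ is equivalent to the constraints

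$$\varphi(0)\le0,\qquad\varphi(x)\le\varphi(-x),\qquad\varphi(\tau x+(1-\tau)y)\le r\varphi(x)+r'\varphi(y),$$

for $0<\tau<1$ and rational $r>\tau$, $r'>1-\tau$. In (9), discard the probes with $h=\infty$, and impose the inequality with $\min(f,M)$ for every positive integer $M$.

Each constraint defines a closed set in a product of copies of $[0,\infty]$. By Tychonoff's theorem, it suffices to solve each finite subsystem in nonnegative reals.

Write such a subsystem as $\mathsf M\varphi\ge d$, $\varphi\ge0$. The matrix $\mathsf M$ is rational. If there is no solution, Farkas' lemma gives $y\ge0$ with $\mathsf M^\top y\le0$ and $\langle y,d\rangle>0$. The cone defined by the first two conditions has integer generators, so $y$ can be taken integral.

List each probe as often as its multipliers specify, and append the negatives. A finite-valued $\varphi\in\Phi(K)$ satisfies the membership constraints and $y^\top\mathsf M\varphi\le0$. Hence the list satisfies (7) and is a $t$-cycle. But $\langle y,d\rangle>0$ gives $\sum f>\sum h$. This contradiction proves (a).

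For (b), add the constraint $\sum_{\mathcal B}\varphi(b)\ge1$. In a certificate of infeasibility its multiplier is positive. The resulting cycle then satisfies (7) with a positive multiple of $\sum_{\mathcal B}\varphi(b)$ added on the left. For $\varphi=|\cdot|^2$ this is impossible, since the right side is zero. So every finite subsystem is solvable, and after scaling it is solvable with $\sum_{\mathcal B}\varphi(b)=1$. This is also a closed condition, so compactness applies. ∎

### 4.2 Infinite networks

**Theorem 12.** *Let $p\in[1,\infty]$. Suppose that the infinite network has a simulation function with exponent $p$, rate $\theta$ and gain $\gamma$. Then for every $t>\theta$ there are local simulation functions with exponent $p$, rate $t$ and gain $\gamma$. Moreover, $\theta_p$ is the infimum of the rates of all simulation functions of the infinite network with exponent $p$.*

*Proof.* Consider the finitely supported $\zeta$ that satisfy $|\langle\zeta,z\rangle|\le V(z)$ for all $z\in\ell^p$. By the Banach–Steinhaus theorem they are bounded in $\ell^q$. Thus (8) gives $|\zeta|_q\le cm$, with one constant for all $t$-cycles.

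For $q<\infty$, (8) also gives

$$(\theta^{-q}-t^{-q})m^q+|\xi/\gamma|_q^q\le|\eta|_q^q.$$

For $q=\infty$ it gives $\max(m/\theta,|\xi/\gamma|_\infty)\le|\eta|_\infty$. In either case there is $\varepsilon>0$ such that $|(\varepsilon\zeta,\xi/\gamma)|_q\le|\eta|_q$ for every $t$-cycle.

Let $g(r)=r^q$ if $q<\infty$. If $q=\infty$, let $g=0$ on $[0,1]$ and $g=\infty$ elsewhere. Apply Lemma 11(a) with

$$f=g(\varepsilon|\zeta|)+g(|\xi|/\gamma),\qquad h=g(|\eta|).$$

Add $g(\varepsilon t|\cdot|)$ to the resulting function on each type. The new $\varphi\in\Phi(\Lambda)$ is at least $g(\varepsilon t|\cdot|)$ on each type and satisfies

$$\varphi(\zeta/t)+\varphi[\omega]+g(|\xi|/\gamma)\le\varphi(\lambda)+\varphi[\mu]+g(|\eta|).\tag{10}$$

Call $x$ *tame* if $\varphi(rx)\le g(c_xr)$ for some $c_x>0$ and all $r\ge0$. By convexity, the tame vectors form a family of subspaces. Applying (10) to multiples of a probe shows that this family is closed and contains the ranges of the $C_s^\top$. So every vector of $\Lambda$ is tame.

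If $q=\infty$, the sets $\{\varphi=0\}$ are convex, symmetric and absorbing. Let $n$ be their gauges. When the right side of (6) is below $1$, the right side of (10) vanishes, and hence so does its left side. By homogeneity, (6) holds with rate $t$.

If $q<\infty$, consider

$$\varphi_T(x)=\frac1T\int_0^T2^{-q\tau}\varphi(2^\tau x)\,d\tau.$$

These functions lie in $\Phi(\Lambda)$ and satisfy (10) and the same lower bound. Tameness makes them pointwise bounded. It also gives $\varphi_T(rx)-r^q\varphi_T(x)=O(1/T)$ for fixed $x$ and $r>0$. A pointwise cluster point as $T\to\infty$ is therefore convex, even and homogeneous of degree $q$. It equals $n^q$ for seminorms $n$, and (10) becomes (6) with rate $t$.

In both cases $n\ge\varepsilon t|\cdot|$ on each type, so Lemma 8(a) applies.

For the last assertion, suppose only a rate is given, and apply the first part with $E_s=0$. The resulting $v$ is a layer from $\ker v\subset R^0$ to $Z$. Lemma 7(b) supplies a finite gain at any larger rate. The opposite inequality is Proposition 6. ∎

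### 4.3 From finite to infinite networks

We now assume nothing about the infinite network. The following irreducibility condition is needed only to obtain a single exponent.

**Assumption 13.** There is at most one saturated family $R\ne Z$ containing $R^0$.

It holds, for instance, if no invariant family lies strictly between $R^0$ and $Z$.

**Theorem 14.** *(a) For every library, $\rho_*$ is the infimum of those $\theta$ for which there are invariant families*

$$R^0\subset R^1\subset\dots\subset R^d=Z$$

*and layers from $R^{k-1}$ to $R^k$ with rate $\theta$, each with its own exponent $p_k\in[1,\infty]$.*

*(b) Under Assumption 13,*

$$\rho_*=\inf_{1\le p\le\infty}\theta_p.$$

*Thus, under that assumption, if every finite network has a simulation function with rate $\theta$, then for each $t>\theta$ there are local simulation functions with rate $t$, some exponent and a finite gain.*

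*Proof.* **Step 1: finding an exponent.** Let $t>\rho_*$, and let $K\subset\Lambda$ be closed and nonzero. We construct an exponent $q$ and seminorms $n$ on $K$, not all zero, that satisfy the hypothesis of Lemma 8(b) with rate $t$.

Place a $t$-cycle of silent probes in a sufficiently large finite network. This network has a simulation function with some rate $\theta<t$. Lemma 10 with $E_s=0$ gives $m/\theta\le m/t$. Hence $m=0$ and all $\zeta_i=0$. By (7), all $\lambda_i=0$, and so all $\omega_i=0$.

Lemma 11(b) therefore applies. Let $\mathcal C$ be the set of all $\varphi$ satisfying its conclusion. It is nonempty, convex and compact for pointwise convergence in $[0,\infty]$. By convexity and the normalization on $\mathcal B$, each member is finite near zero.

Suppose first that some $\varphi\in\mathcal C$ takes the value $\infty$. The sets $\{\varphi<\infty\}$ are convex, symmetric and absorbing, and at least one is proper. Their gauges $n$ are thus not all zero. By (9), if $\lambda$ and $\mu$ lie in these sets, then so do $\zeta/t$ and $\omega$. This gives the required inequality with $q=\infty$.

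Otherwise $\mathcal C$ is a compact convex subset of a product of real lines. Define

$$(\mathcal T\varphi)(x)=\frac{\varphi(2x)}{\sum_{b\in\mathcal B}\varphi(2b)}.$$

The denominator is finite, and it is at least $2$ by convexity. Since twice a probe is a probe, $\mathcal T$ maps $\mathcal C$ continuously into itself.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Hence some $\varphi\in\mathcal C$ satisfies $\varphi(2x)=2^q\varphi(x)$ for a number $q\in[1,\infty)$. Put

$$n(x)^q=\int_0^12^{-q\tau}\varphi(2^\tau x)\,d\tau.$$

The integrand has period one in $\tau$, so $n^q$ is homogeneous of degree $q$. It is also convex, even and not identically zero. Thus $n$ is a family of seminorms, and integrating (9) gives the required inequality.

**Step 2: constructing the cascade.** Apply Step 1 to $K_0=\Lambda$, and let $K_1=\ker n$. By Lemma 8(b), $K_1$ is a closed proper subfamily, and there is a layer from $K_0^\perp$ to $K_1^\perp$ with rate $t$. Repeat with $K_1$. The dimension drops each time, so the process ends with $K_d=0$. Take $R^k=K_k^\perp$.

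**Step 3: sufficiency of a cascade.** Suppose a cascade with rate $\theta$ exists, and fix a finite network $I$. Regard $I$ as a single type without ports, whose modes are its configurations. Proposition 6 turns the $k$th layer into a layer of this system from $\prod_IR^{k-1}$ to $\prod_IR^k$.

Without ports, (4) does not depend on the exponent. Lemma 7 therefore merges all these layers into a simulation function with any rate above $\theta$. Hence $\rho(I)\le\theta$, which completes (a).

**Step 4: a single exponent.** If $R$ is invariant, then so is $G(R)$. Any seminorms on $G(R)$ with kernel $R$ form a layer for every exponent and every rate, because $o\in R$ and the input can place $z^+$ in $R$.

Iterating $G$ from $R^0$ leads through such layers to a saturated family $R^*$. If $R^*=Z$, Lemma 7 gives $\theta_p=0$ for all $p$.

Otherwise let $t>\rho_*$. Step 1 and Lemma 8(b) give a layer from $R^*$ to a strictly larger $R'$, with rate $t$ and some exponent $p$. Iterating $G$ from $R'$ leads to a saturated family different from $R^*$. By Assumption 13, this family is $Z$.

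All layers in this chain admit the exponent $p$, so Lemma 7 gives $\theta_p\le t$. Together with $\rho_*\le\theta_p$, this proves (b). ∎

## 5. Quadratic Simulation Functions

The linear construction of [1] uses quadratic functions and linear interfaces. We now identify a class in which these two restrictions cost nothing.

**Assumption 15.** Each type has one mode, and each class contains exactly one input port and one output port of the library.

The library is then a given finite network with one class per link. The networks of Definition 2 consist of copies of its subsystems, with corresponding links rewired or opened.

Consider positive definite quadratic forms $Q$ on the spaces $\Lambda_\kappa$ such that

$$\theta^{-2}Q(\zeta)+Q[\omega]+\gamma^{-2}|\xi|^2\le Q(\lambda)+Q[\mu]+|\eta|^2\quad\text{for all probes in }\Lambda.\tag{11}$$

For fixed $\theta$, this is one linear matrix inequality per type in the unknowns $Q$ and $\gamma^{-2}$.

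**Theorem 16.** *Let Assumption 15 hold.*

*(a) If (11) is feasible, there are local simulation functions with exponent $2$, rate $\theta$ and gain $\gamma$, for which $v^2$ is quadratic and the interface is linear.*

*(b) If the infinite network has a simulation function with exponent $2$, rate below $\theta$ and gain below $\gamma$, then (11) is feasible.*

*(c) $\rho_*=\theta_2$, whether or not Assumption 13 holds.*

*Proof.* For (a), apply Lemma 8(a) to $n=\sqrt Q$. The dual seminorms have quadratic squares, and minimizing $v(z^+)$ over $u$ is a linear least-squares problem.

For (b), the proof of Theorem 12 supplies norms $n$ on $K=\Lambda$ satisfying (6) with $q=2$, rate $\theta_0<\theta$ and gain $\gamma_0<\gamma$. For (c), fix $\theta>\theta_0>\rho_*$, and take the seminorms $n$ of any one layer constructed in Theorem 14 with rate $\theta_0$. In this second case we use only silent probes and omit $\eta,\xi$.

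Work modulo $\ker n$. For each type, the tuples $(\lambda,\mu,\eta,\zeta,\omega,\xi)$ arising from probes form a vector space. We seek positive definite forms $Q$ on $K/\ker n$ and a number $\tau>0$ such that

$$\theta^{-2}Q(\zeta)+Q[\omega]+\tau\gamma^{-2}|\xi|^2<Q(\lambda)+Q[\mu]+\tau|\eta|^2$$

for all nonzero tuples.

Suppose there are none. Separation from the positive definite cone gives positive semidefinite covariances on the tuple spaces, not all zero, with

$$\operatorname{Cov}\lambda\preceq\operatorname{Cov}(\zeta/\theta),\qquad\operatorname{Cov}\mu_l\preceq\operatorname{Cov}\omega_j,\qquad\sum\mathbb E|\eta|^2\le\gamma^{-2}\sum\mathbb E|\xi|^2.$$

The first relation holds for each type, and the second for the two ports of each class. This is where Assumption 15 is used. The sums run over types. Take centered Gaussian tuples with these covariances. By Jensen's inequality, the Gaussian expectation of a convex function increases with the covariance.

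If $q<\infty$, take the expectation of the $q$th power of (6) and sum over types. The covariance relations give

$$(\theta_0^{-q}-\theta^{-q})\sum\mathbb E\,n(\zeta)^q+(\gamma_0^{-2}-\gamma^{-2})\sum\mathbb E|\xi|^2\le0.$$

Hence $\zeta$ and $\xi$ vanish, and so do $\lambda$ and $\eta$.

For every $q$, the probe $(s,\lambda,0,0)$ shows that $n(\omega_j)\le n(\lambda)$. If $q=\infty$, let $X$ be the largest $L^r$ norm of $n(\lambda)$ over the types, for a finite $r\ge1$. Every $n(\mu_l)$ then has $L^r$ norm at most $X$. So (6) gives $\theta X\le\theta_0M^{1/r}X$, where $M-1$ bounds the number of output ports. For large $r$ this forces $\lambda=0$.

In both cases $\omega=0$, hence $\mu=0$, and (6) makes the whole tuple zero. This is a contradiction.

Thus $\sqrt{Q/\tau}$ satisfies (6) with $q=2$ and has the same kernel as $n$. This proves (b). For (c), all layers now have exponent $2$ and rate $\theta$, so Lemma 7 gives $\theta_2\le\theta$. Let $\theta$ decrease to $\rho_*$. ∎

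## 6. Examples

We write the libraries directly in error coordinates, with $e=z$. We omit $\hat u$, which does not affect $\rho_*$ or $\theta_p$. In Sections 6.1–6.3 we have $R^0=0$, so all local simulation functions are norms.

### 6.1 The usual exponents can all fail

Take a scalar node with three input ports and one output $o=z$, all of one class. It switches between

$$z^+=0.9z\qquad\text{and}\qquad z^+=0.35(w_1+w_2+w_3).$$

The only invariant families are $0$ and $Z$, so Assumption 13 holds. Normalize the state norm to $|z|$ and write the port norm as $b|w|$. Then (4) is equivalent to $b\ge0.35\cdot3^{1/q}$ and $|(0.9,b)|_p\le\theta$. Hence

$$\theta_p=\left(0.9^p+1.05^p/3\right)^{1/p}.$$

We obtain $\theta_1=1.25$, $\theta_2>1.08$ and $\theta_\infty=1.05$, whereas $\theta_8<0.991$. All networks share a decaying error bound in $\ell^8$. By Theorem 12, the infinite network has no simulation function with rate below one in $\ell^1$, $\ell^2$ or $\ell^\infty$.

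### 6.2 The admissible exponents need not form an interval

Take $z\in\mathbb R^2$ and two classes. The first has one input port and four output ports carrying $z_1$. The second has four input ports and one output port carrying $z_2$. The interface divides the incoming error between the two states:

$$z_1^+=u,\qquad z_2^+=0.6\sum_{j=1}^5w_j-u.$$

We claim that

$$\theta_p=0.6\min\{4^{1/p},4^{1/q}\}.$$

Let the port norms be $a|\cdot|$ and $b|\cdot|$. Setting $w=0$ in (4) gives $|(4^{1/p}az_1,bz_2)|_p\le\theta v(z)$. Setting $z=0$ gives $v(z^+)\le|v(w)|_p$. Applying Hölder's inequality to $z_1^++z_2^+$ and maximizing over $w$, we obtain

$$0.6\,|(1/a,\ 4^{1/q}/b)|_q\le\theta\,|(4^{-1/p}/a,\ 1/b)|_q.$$

This proves the lower bound.

For the upper bound, first choose $u$ so that $z_2^+=0$. Take $a$ slightly above $0.6$, $b$ large, and $v(z)=|(z_1,Mz_2)|_p$ with $M$ larger still. Then (4) holds with rate $4^{1/p}a$. Symmetrically, $u=0$ gives any rate above $0.6\cdot4^{1/q}$.

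Thus $\theta_1=\theta_\infty=0.6$, while $\theta_2=1.2$. Decaying simulation functions exist in $\ell^1$ and $\ell^\infty$, but no interface provides one in $\ell^2$. For a fixed linear interface, the Riesz–Thorin theorem would exclude this behavior.

### 6.3 Assumption 13 cannot be dropped

Keep the ports of Section 6.2, with $w_1$ in the first class, and let

$$z_1^+=0.6w_1,\qquad z_2^+=0.6(w_2+\dots+w_5).$$

Use the port norms $0.6|\cdot|$. The first coordinate gives a layer with exponent $\infty$, and the second gives one with exponent $1$. Both have rate $0.6$, so $\rho_*\le0.6$.

Testing (4) on each coordinate separately gives

$$\theta_p\ge0.6\max\{4^{1/p},4^{1/q}\}\ge1.2.$$

Every finite network has a decaying simulation function, but the infinite network has none in any $\ell^p$.

### 6.4 Fixed wirings are not enough

Let $z\in\mathbb R^3$, with one input port, one output $o=z$, and $z^+=Az+Dw$, where

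$$A+rD=2\begin{pmatrix}0&1&0\\r&0&1\\0&-r&0\end{pmatrix}.$$

The identity $(A+rD)^3=0$ holds for an indeterminate $r$. Substituting the wiring operator for $r$ shows that, under any fixed wiring, the error vanishes after three steps.

However, $A(A+D)$ has the eigenvalue $4$. Alternating between a ring and the empty wiring therefore gives $\theta_p\ge\rho_*\ge2$. The hypotheses of our theorems cannot be restricted to wirings that are constant in time.

## 7. Conclusions

For arbitrarily rewired networks of finitely many types of linear switched subsystems with unconstrained inputs, local simulation functions and decentralized interfaces match every global design on the infinite network, up to an arbitrarily small loss in rate. The best rate common to all finite networks is described by a cascade of local inequalities. One exponent suffices under irreducibility, and the exponent $2$ suffices for copies of a given single-mode network.

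Outside the quadratic case, the proofs establish existence and do not provide an algorithm. Nonlinear subsystems, input constraints and restricted rewiring are not covered.
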